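\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[The Multi-Level Friendship Paradox for Eigenvectors]
{The Multi-Level Friendship Paradox for Eigenvectors:\\ Failure and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Start a simple random walk at a uniform vertex of a finite connected graph. Let $R_k$ be the expected eigenvector centrality of the walk after $k$ steps, divided by that of its starting point. The eigen friendship paradox says that $R_1\ge1$. For degrees, the paradox is known to hold at every level $k$. For eigenvectors we show that it fails: the vectors $(R_2,\dots,R_k)$ are dense in the positive orthant. We then characterize, through a scalar recursion, all inequalities $\prod_jR_j^{w_j}\ge1$ that hold on every such graph. Among them are $R_1R_2\cdots R_k\ge1$ and $R_2\ge R_1^{-(\sqrt5-1)/2}$, where the exponent is optimal. We also prove that the infimum of $R_k$ over graphs with $R_1\le1+t/k^2$ converges to $(1-t/(4\pi^2))_+$ as $k\to\infty$. Failure and optimality both occur among inhomogeneous Erd\H{o}s--R\'enyi graphs with continuous, strictly positive graphons.
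\end{abstract}

\keywords{Generalized friendship paradox, eigenvector centrality, random walks, graphons, relative entropy, tropicalization}
\subjclass[2020]{05C50, 05C80, 05C81, 60J10}
\maketitle

\section{Introduction}
On average, people are less popular than their friends. This observation of \citet{Feld} is called the friendship paradox, and it does not stop at direct friends. \citet{KCR} proved that after any number of steps, a simple random walk started at a uniform vertex has expected degree at least the average degree. \citet{HdHP} studied the empirical distribution of the resulting multi-level biases on sparse random graphs. We refer to \citet{LJ} for a survey, including applications to network sampling.

A second line of work replaces the degree by a centrality measure. \citet{Higham} proved the paradox for eigenvector centrality when the friend is an endpoint of a uniform edge. \citet{HV} proved it when the friend is a uniform neighbour of a uniform vertex, and further centralities are treated in \citet{HHT}. Following \citet{BCH}, we call the neighbour version the \emph{eigen friendship paradox} (EFP). That paper, which is our starting point, finds the limiting distribution of the eigen-friendship biases in random graphs generated by a graphon.

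Together, the two lines suggest a question that we have not found in the literature: are the friends of your friends also more central than you are? There are good reasons to expect so. The EFP is the statement after one step of the walk. On a non-bipartite graph, Higham's theorem is the statement after infinitely many steps. Moreover, the statement holds at every level for rank-one and two-block graphons, the non-regular examples of \citet{BCH}.

We show that it is nevertheless false at every level $k\ge2$, and we determine what holds instead. Write $R_k$ for the ratio of the mean centrality at level $k$ to the mean centrality of the population. The ratios $R_2,\dots,R_k$ can be prescribed at will, up to an arbitrarily small error. However, a reversal at a higher level forces a strong paradox at level one. At level two the optimal power law is $R_2\ge R_1^{-1/\beta}$, where $\beta$ is the golden ratio. This is one case of our main theorem, which characterizes all valid inequalities between products of powers of the $R_j$. Another case shows that the paradox always survives averaging over the first $k$ levels. Finally, we find how deep one must explore before a weak paradox can be completely reversed. The critical depth is $2\pi/\sqrt{R_1-1}$.

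Describing all product inequalities by a cone is known as tropicalization. We borrow this point of view from \citet{BR}, who applied it to numbers of walks. Entropy proofs of inequalities for walks and homomorphisms appear in \citet{KR} and \citet{Saglam}. One step in the proof of our last theorem is a discrete form of an inequality of \citet{EHL}.

\section{Setup and Main Results}

\paragraph{\bf The multi-level eigen friendship paradox.}
Deterministic graphs are always finite, simple and connected, with vertex set $[n]$, $n\ge2$. Let $A$ be the adjacency matrix of such a graph $G$, with degrees $d_i$ and largest eigenvalue $\lambda$. Let $r>0$ satisfy $Ar=\lambda r$ and $n^{-1}\sum_ir_i^2=1$, and let $C_{ij}=A_{ij}/d_i$ be the transition matrix of simple random walk. Define the \emph{$k$-level eigen-friendship bias} of vertex $i$ and the \emph{$k$-level ratio} by
\[
\Delta_i^{(k)}=(C^kr)_i-r_i,\qquad
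R_k=R_k(G)=\frac{\langle1,C^kr\rangle}{\langle1,r\rangle}.
\]
The average $k$-level bias is non-negative exactly when $R_k\ge1$.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $T_W$ be the integral operator on $L^2[0,1]$ with kernel $W$, and put $K=T_W1$. We use the assumptions and models of \citet{BCH}.

\smallskip\noindent
\textbf{Assumption A1.} $K$ is bounded away from zero.\\
\textbf{Assumption A2.} The largest eigenvalue $\rho$ of $T_W$ is simple and isolated.\\
\textbf{Assumption A3.} Its eigenfunction $\phi$ is positive, and $\|\phi\|_2=1$.

\smallskip\noindent
Under these assumptions, put $C_Wf=(T_Wf)/K$ and $R_k(W)=\int C_W^k\phi\big/\int\phi$. We call $W$ \emph{positive} if it is continuous and strictly positive. Positive graphons satisfy A1--A3 by the Krein--Rutman theorem. For continuous $W$, a random graph $G_n$ is generated in one of two ways.

\smallskip\noindent
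\textbf{Model A:} Each edge $ij$ is present independently with probability $W(i/n,j/n)$.\\
\textbf{Model B:} Given the order statistics $X_{(1)},\dots,X_{(n)}$ of $n$ independent $U(0,1)$ variables, each edge $ij$ is present independently with probability $\varepsilon_nW(X_{(i)},X_{(j)})$. Here $\varepsilon_n\le1$ and $n\varepsilon_n/(\log n)^\xi\to\infty$ for some $\xi>4$.

\smallskip
We begin with a basic inequality. Let $\nu_0$ be the probability vector on $[n]$ proportional to $(d_ir_i)_i$. For integers $x\ge0$ put
\[
\nu_x=\nu_0C^x,\qquad H_x=H(\nu_x\,|\,\nu_0),
\]
where $H(\nu\,|\,\nu')=\sum_i\nu(i)\log(\nu(i)/\nu'(i))$ is the relative entropy.

\begin{lemma}[\bf Entropy inequality and the cumulative paradox]\label{l:entropy}
For every graph and all integers $1\le j\le x$,
\begin{equation}\label{e:fib}
H_x\le H_{x-1}+H_{x-j}+\log R_j.
\end{equation}
In particular, for every $k\ge1$,
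\[
R_1R_2\cdots R_k\ge1\qquad\text{and}\qquad\frac{R_1+\dots+R_k}{k}\ge1.
\]
The last inequality is an equality if and only if the graph is regular.
\end{lemma}

The case $k=1$ is the EFP. Without the first level, no constraint remains.

\begin{theorem}[\bf Failure at higher levels]\label{t:dense}
For every $k\ge2$, the vectors $(R_2(G),\dots,R_k(G))$, with $G$ ranging over all graphs, are dense in $[0,\infty)^{k-1}$.
\end{theorem}

Our main theorem says that, on the logarithmic scale, \eqref{e:fib} is the only obstruction. Fix a finite set $J$ of positive integers with $1\in J$. For $t\in\mathbb R^J$ define
\begin{equation}\label{e:rec}
c_0=0,\qquad c_x=c_{x-1}+\min_{j\in J,\ j\le x}\,(c_{x-j}+t_j)\quad(x\ge1),
\end{equation}
and let $\mathcal T_J$ be the set of those $t$ for which $c_x\ge0$ for all $x$.

\begin{theorem}[\bf All product inequalities]\label{t:cone}
The set $\mathcal T_J$ is a closed convex cone, and it is the closure of
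\[
\big\{\,s\,(\log R_j(G))_{j\in J}\;:\;s>0,\ G\text{ a graph}\,\big\}.
\]
Let $w\in\mathbb R^J$. If $\sum_jw_jt_j\ge0$ for all $t\in\mathcal T_J$, then $\prod_{j\in J}R_j(G)^{w_j}\ge1$ for every graph $G$. Otherwise the infimum of this product over all graphs is $0$.
\end{theorem}

\begin{theorem}[\bf Optimal exponents]\label{t:golden}
For $k\ge2$ let $\gamma_k=\max\{\gamma:(1,-\gamma)\in\mathcal T_{\{1,k\}}\}$. Then every graph satisfies
\[
R_k\ge R_1^{-\gamma_k},
\]
and $\inf_GR_1(G)^\gamma R_k(G)=0$ for every $\gamma<\gamma_k$. Moreover,
\[
\gamma_2=\frac{\sqrt5-1}{2},\qquad
\gamma_3=\frac{4\beta_3-5}{2-\beta_3}=1.6134\ldots,\qquad
\gamma_k\sim\frac{2^{k-1}}{k}\quad(k\to\infty),
\]
where $\beta_k\in(1,2)$ denotes the root of $\beta^k=\beta^{k-1}+1$.
\end{theorem}

These exponents are optimal because of graphs with large $R_1$. When $R_1$ is close to $1$, the loss at level $k$ is quadratic in $k$ rather than exponential.

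\begin{theorem}[\bf The critical depth]\label{t:deep}
There is an absolute constant $\kappa$ such that, for every graph and every $k\ge2$,
\begin{equation}\label{e:deep}
R_k\ge1-\frac{k^2}{4\pi^2}(R_1-1)-\kappa k^{-1/4}.
\end{equation}
This bound is asymptotically sharp: for every $t>0$,
\[
\lim_{k\to\infty}\ \inf\Big\{R_k(G):R_1(G)\le1+\frac t{k^2}\Big\}=\Big(1-\frac t{4\pi^2}\Big)_+.
\]
\end{theorem}

\begin{remark}
For $k\ge4$ the exponent $\gamma_k$ is determined by \eqref{e:rec}, but we do not give a closed form. All graphs used to prove failure or optimality in the four theorems come from Lemma \ref{l:realize}. They can therefore be sampled, with high probability, from Model A or Model B with a positive graphon.
\end{remark}

\section{Proofs}
We first prove the entropy inequality.

\begin{proof}[Proof of Lemma \ref{l:entropy}]
Put $Z=\sum_id_ir_i=\lambda\langle1,r\rangle$. By reversibility, $\nu_x(i)=d_i(C^xr)_i/Z>0$. In particular $\nu_1(i)=\lambda r_i/Z$. Hence
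\begin{equation}\label{e:ratio}
\frac{\nu_1(i)}{\nu_0(i)}=\frac\lambda{d_i},\qquad
R_j=\sum_i\nu_j(i)\frac{\lambda}{d_i},\qquad
R_1-1=\sum_i\nu_0(i)\Big(\frac\lambda{d_i}-1\Big)^2.
\end{equation}
Jensen's inequality with respect to $\nu_x$ gives
\[
\log R_j\ge\sum_i\nu_x(i)\log\frac{\nu_1(i)\nu_j(i)}{\nu_0(i)\nu_x(i)}
=H(\nu_x\,|\,\nu_0)-H(\nu_x\,|\,\nu_1)-H(\nu_x\,|\,\nu_j).
\]
Applying a Markov kernel to both arguments cannot increase relative entropy. Thus $H(\nu_x\,|\,\nu_1)\le H_{x-1}$ and $H(\nu_x\,|\,\nu_j)\le H_{x-j}$, which proves \eqref{e:fib}.

Taking $x=j$ and summing over $j\le k$, we get $\log(R_1\cdots R_k)\ge H_k\ge0$. By the arithmetic--geometric mean inequality, the average of $R_1,\dots,R_k$ is at least $1$. Equality forces $R_1=1$, and then the graph is regular by \eqref{e:ratio}. Conversely, on a regular graph $r$ is constant and every $R_j$ equals $1$.
\end{proof}

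The remaining proofs are organized as follows.
\begin{enumerate}
\item We show that the ratios of a graphon are limits of ratios of graphs.
\item We show that graphons can imitate a deterministic motion towards the root of a tree, started from an arbitrary positive law.
\item We prove an inequality for positive sequences that contains the constant $4\pi^2$.
\item We deduce the theorems, choosing a suitable tree for each.
\end{enumerate}
The first step is a routine extension of Theorem 2.1 of \citet{BCH}, which treats $k=1$.

\begin{lemma}\label{l:limit}
Let $W$ be a graphon satisfying A1--A3, and fix $k\ge1$.
\begin{enumerate}
\item[(a)] Let $W_n$ be non-negative symmetric kernels, each bounded, with $\|T_{W_n}-T_W\|\to0$ and $K_n:=T_{W_n}1\ge c>0$. Let $\phi_n\ge0$ be a unit eigenfunction for the largest eigenvalue of $T_{W_n}$. Then $\phi_n\to\phi$ and $C_{W_n}^k\phi_n\to C_W^k\phi$ in $L^2$.
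\item[(b)] Suppose that $W$ is continuous. In Models A and B, $R_k(G_n)\to R_k(W)$ in probability, and $n^{-1}\sum_i\delta_{\Delta_i^{(k)}}$ converges weakly in probability to the law of $(C_W^k\phi-\phi)(U)$, where $U\sim U(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The largest eigenvalues converge to $\rho$, so $\|(T_W-\rho)\phi_n\|_2\to0$. By A2, the component of $\phi_n$ orthogonal to $\phi$ tends to $0$. Since $\langle\phi_n,\phi\rangle\ge0$, we get $\phi_n\to\phi$. Also $K_n\to K$ in $L^2$. If $g_n\to g$ in $L^2$, then
\[
\|C_{W_n}g_n-C_Wg\|_2\le c^{-1}\|T_{W_n}g_n-T_Wg\|_2+\|(K_n^{-1}-K^{-1})T_Wg\|_2\to0,
\]
using dominated convergence for the last term. The claim follows by induction on $k$.

(b) Let $W_n(x,y)=A_{\lceil nx\rceil\lceil ny\rceil}/\varepsilon_n$, with $\varepsilon_n=1$ in Model A. Lemma 3.1 and the proof of Lemma 3.5 of \citet{BCH} show that, in probability,
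\[
\max_i\Big|\frac{d_i}{n\varepsilon_n}-K\Big(\frac in\Big)\Big|\to0
\qquad\text{and}\qquad\|T_{W_n}-T_W\|\to0.
\]
With high probability, therefore, there are no isolated vertices and $\lambda$ is simple, so the biases are well defined, with $r\ge0$, whether or not $G_n$ is connected. We have $\phi_n(x)=r_{\lceil nx\rceil}$ and $C_{W_n}^k\phi_n(x)=(C^kr)_{\lceil nx\rceil}$. Apply (a) along almost surely convergent subsequences. Convergence in $L^2$ implies convergence of both integrals and laws.
\end{proof}

A \emph{weighted tree} is a finite tree with at least two vertices, a root $o$, and weights $a_v>0$. Let $\tau v$ be the parent of $v$, with $\tau o=o$. Define
\begin{equation}\label{e:tree}
|a|=\sum_va_v,\qquad
\alpha_v=\frac1{a_v}\sum_{u:\,\tau u=v}a_u,\qquad
R_j(a)=\frac1{|a|}\sum_va_v\,\alpha_{\tau^jv}.
\end{equation}
Our trees will consist of paths $0\to1\to\dots\to L\to o$, called \emph{legs}, that share only the root. On a leg, $\alpha_0=0$ and $\alpha_x=a_{x-1}/a_x$ for $1\le x\le L$.

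\begin{lemma}\label{l:realize}
Given a weighted tree, $k\ge1$ and $\eta>0$, there is a positive graphon $W$ with $|R_j(W)-R_j(a)|<\eta$ for all $j\le k$. In either model, with high probability $G_n$ is connected and $|R_j(G_n)-R_j(a)|<\eta$ for all $j\le k$.
\end{lemma}

\begin{proof}
For small $\theta>0$, let $P$ be the Markov chain that moves from $v$ to each of its children with probability $\theta$, and to $\tau v$ otherwise. It is an irreducible chain on a tree, so it is reversible with respect to some positive probability vector $\varpi$. Put $\nu=a/|a|$, $g=\nu/\varpi$ and $b=(Pg)/g$, where the divisions are entrywise. Reversibility gives $\varpi_v(P^jg)_v=(\nu P^j)_v$, and in particular $b=(\nu P)/\nu$.

Partition $[0,1]$ into intervals $I_v$ of lengths $m_v=\varpi_vb_v/Z$, where $Z=\sum_v\varpi_vb_v$. Set
\[
V=c\,\frac{\varpi_uP(u,v)}{m_um_v}\quad\text{on }I_u\times I_v,
\]
with $c>0$ so small that $V\le1$. This is a graphon. Its degree function $K$ equals $cZ/b_u$ on $I_u$, and $C_V$ acts as $P$ on functions that are constant on each interval. Hence $T_Vg=K\cdot Pg=cZg$. The operator $T_V$ acts on these step functions as an irreducible non-negative matrix, and it vanishes on their orthogonal complement. By the Perron--Frobenius theorem, $V$ satisfies A1--A3 with $\phi$ proportional to $g$. Therefore
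\[
R_j(V)=\frac{\sum_v\varpi_vb_v(P^jg)_v}{\sum_v\varpi_vb_vg_v}=\sum_v(\nu P^j)_v\,\frac{(\nu P)_v}{\nu_v}.
\]
As $\theta\downarrow0$, $P$ tends to the transition matrix of the map $\tau$, so the right side tends to $R_j(a)$.

Now fix a small $\theta$. Regard $V$ as a function on $(\mathbb R/\mathbb Z)^2$, and let $V_l(x,y)$ be its average over the square of side $1/l$ centred at $(x,y)$. Then $W_l=(1-1/l)V_l+1/l$ is a positive graphon whose degree function is at least $\min K$. Also $W_l\to V$ in $L^2$, so the operators converge in norm. By Lemma \ref{l:limit}(a), $W=W_l$ works for large $l$.

The statement about $R_j(G_n)$ follows from Lemma \ref{l:limit}(b). Finally, $G_n$ dominates an Erd\H{o}s--R\'enyi graph with edge probability $\varepsilon_n/l\gg(\log n)/n$, which is connected with high probability.
\end{proof}

The next lemma is the core of Theorem \ref{t:deep}.

\begin{lemma}\label{l:seq}
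Let $k\ge2$, $N\ge1$ and $\delta=k^{-1/4}$. For a positive sequence $(a_x)_{x\ge0}$ put $\alpha_x=a_{x-1}/a_x$ and $E_x=a_x(\alpha_x-1)^2$, $x\ge1$. Then, with an absolute constant $\kappa_0$,
\[
\sum_{x=0}^{N-1}a_x\le(1+\kappa_0\delta)\bigg[\sum_{x=0}^{N-1}a_x\alpha_{x+k}+\frac{k^2}{4\pi^2}\sum_{x=1}^{N-1}E_x\bigg]
+\kappa_0\delta\sum_{x=0}^{N+k}a_x+\kappa_0k^2(a_0+a_{N-1}).
\]
\end{lemma}

\begin{proof}
All implied constants are absolute. Put $f_x=\sqrt{a_x}$, $m=\lceil k/2\rceil$ and
\[
\Lambda=\Big(4\sin^2\frac{\pi}{4m+2}\Big)^{-1}=(1+O(1/k))\frac{k^2}{\pi^2}.
\]
A \emph{window} is an interval $I$ of at most $m+1$ integers. Write $\mathcal D_I(g)$ for the sum of $(g_x-g_{x-1})^2$ over all $x$ with $x-1,x\in I$. The discrete Wirtinger inequality of \citet{FTT} states that
\begin{equation}\label{e:ftt}
\sum_{x\in I}g_x^2\le\Lambda\,\mathcal D_I(g)\quad\text{if $g$ vanishes at an endpoint of $I$.}
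\end{equation}
Applying it to $f-f_z$, where $z$ is an endpoint of $I$, gives
\begin{equation}\label{e:end}
\sum_{x\in I}a_x\le(1+\delta)\Lambda\,\mathcal D_I(f)+2\delta^{-1}(m+1)a_z.
\end{equation}

\emph{Cutting the sequence.} Declare $0$, $N$, and every $0<x<N$ with $|\log\alpha_x|>\delta$ to be a \emph{cut}. Consecutive cuts $p<q$ define a \emph{stretch} $\{p,\dots,q-1\}$. If $p<x<q$, then
\begin{equation}\label{e:inside}
E_x=(1+\sqrt{\alpha_x})^2(f_x-f_{x-1})^2\ge4e^{-\delta}(f_x-f_{x-1})^2.
\end{equation}
At a cut $0<x<N$ we have $E_x\ge(1-e^{-\delta})^2\max(a_{x-1},a_x)$. Since $1-e^{-\delta}\ge\delta/2$, it follows that
\begin{equation}\label{e:cuts}
\sum_{\text{stretches}}(a_p+a_{q-1})\le8\delta^{-2}\sum_{x=1}^{N-1}E_x+a_0+a_{N-1}.
\end{equation}

\emph{Short stretches.} If $q-p\le2m+2$, split the stretch into at most two windows and use \eqref{e:end} with $z=p$ and $z=q-1$.

\emph{Long stretches.} Otherwise put $w=q-2m-2$, so that $p<w$ and $w+k<q$. Split the stretch into
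\[
I_0=\{p,\dots,w-1\},\qquad I_1=\{w,\dots,w+m\},\qquad I_2=\{w+m+1,\dots,q-1\}.
\]
On the window $I_2$ use \eqref{e:end} with $z=q-1$. For $x\in I_0$ we have $p<x+k<q$, and hence
\begin{equation}\label{e:I0}
a_x\le e^\delta a_x\alpha_{x+k}.
\end{equation}
For $I_1$ there are two cases. Suppose first that $a_{w+k+m}>e^{4m\delta}a_{w+k}$. Every $x\in I_1$ satisfies $a_x\le e^{k\delta}a_{w+k}$, so
\begin{equation}\label{e:I1a}
\sum_{x\in I_1}a_x\le(m+1)e^{-k\delta}a_{w+k+m}=O(\delta)\,a_{w+k+m}.
\end{equation}
The indices $w+k+m$ are at most $N+k$, and they differ for different stretches.

In the other case $\prod_{x=w+1}^{w+m}\alpha_{x+k}=a_{w+k}/a_{w+k+m}\ge e^{-4m\delta}$. By the arithmetic--geometric mean inequality,
\[
\sigma:=\sum_{x=w+1}^{w+m}\sqrt{\alpha_{x+k}}\ge me^{-2\delta}.
\]
Define angles by $s_w=0$ and $s_x-s_{x-1}=\frac{\pi}{2\sigma}\sqrt{\alpha_{x+k}}$, so that $s_{w+m}=\pi/2$. (This is the step modelled on \citet{EHL}.) The function $f\sin s$ vanishes at the left endpoint of $I_1$, and $f\cos s$ vanishes at the right endpoint. The squares of their increments at $x$ add up to
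\[
(f_x-f_{x-1})^2+2f_{x-1}f_x\big(1-\cos(s_x-s_{x-1})\big)
\le(f_x-f_{x-1})^2+e^{\delta}\frac{\pi^2}{4\sigma^2}\,a_x\alpha_{x+k}.
\]
Apply \eqref{e:ftt} to both functions and add. Since $\Lambda\pi^2/(4\sigma^2)\le1+O(\delta)$, we obtain
\begin{equation}\label{e:I1b}
\sum_{x\in I_1}a_x\le\Lambda\,\mathcal D_{I_1}(f)+(1+O(\delta))\sum_{x\in I_1}a_x\alpha_{x+k}.
\end{equation}

\emph{Summation.} Add the bounds \eqref{e:end} and \eqref{e:I0}--\eqref{e:I1b} over all stretches. The windows are disjoint and lie inside stretches. By \eqref{e:inside}, the terms containing $\mathcal D_I(f)$ therefore total at most $(1+O(\delta))\frac{k^2}{4\pi^2}\sum E_x$. By \eqref{e:cuts}, the endpoint terms total at most $O(k\delta^{-3})\sum E_x+O(k^2)(a_0+a_{N-1})$. Since $k\delta^{-3}=\delta k^2$, the lemma follows.
\end{proof}

We now turn to the theorems. By Lemma \ref{l:realize}, it suffices to construct examples among weighted trees.

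\begin{proof}[Proof of Theorem \ref{t:dense}]
Fix $b_2,\dots,b_k>0$. Take a single leg $0,\dots,k$ with
\[
a_0=1,\qquad a_1=\eta,\qquad a_x=a_{x-1}/b_x\quad(2\le x\le k),\qquad a_o=a_k.
\]
Then $\alpha_x=b_x$ for $2\le x\le k$ and $\alpha_o=2$. Let $2\le j\le k$. Vertex $0$ contributes $b_j$ to the last sum in \eqref{e:tree}. Every other vertex $v$ has weight $O(\eta)$ and satisfies $\tau^jv\notin\{0,1\}$, so it contributes $O(\eta)$. Hence $R_j(a)\to b_j$ as $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cone}]
Call a sequence $(c_x)_{x\ge0}$ \emph{admissible for $t$} if
\[
c_0=0,\qquad c_x\ge0,\qquad c_x\le c_{x-1}+c_{x-j}+t_j\quad(j\in J,\ x\ge j).
\]
By induction, an admissible sequence lies below the solution of \eqref{e:rec}. So $t\in\mathcal T_J$ if and only if some sequence is admissible for $t$. Admissible sequences can be added and scaled, so $\mathcal T_J$ is a convex cone. It is closed because each term of \eqref{e:rec} is continuous in $t$. By Lemma \ref{l:entropy}, $(H_x)$ is admissible for $(\log R_j(G))_{j\in J}$, so this vector belongs to $\mathcal T_J$.

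Conversely, let $(c_x)$ be admissible for $t$, and fix $\epsilon>0$. Put $k=\max J$ and $M=1+\max_j|t_j|$, and choose $L$ with $\epsilon(L-k)\ge M$. For a large parameter $N$ we build a tree in which vertex $x$ of a leg has weight $N^{-u_x}$. There are two kinds of legs:
\begin{itemize}
\item a main leg $0,\dots,L$, with $u_x=c_x+\epsilon x$;
\item for each $i\in J$, a leg $0,\dots,i$, with $u_0=4M$, $u_x=6M$ for $0<x<i$, and $u_i=u_{i-1}+4M+t_i$.
\end{itemize}
The weight of the root is the total weight of its children, so that $\alpha_o=2$. Then $|a|\to1$ as $N\to\infty$.

Fix $j\in J$ and consider the sum $|a|R_j(a)$. Each vertex $v$ with $\tau^jv=o$ contributes $2a_v=O(N^{-M})$. Any other vertex, at position $x$ of its leg, contributes $N$ raised to the power
\[
u_{x+j}-u_{x+j-1}-u_x.
\]
On the main leg this exponent is at most $t_j+\epsilon(1-x)\le t_j+\epsilon$. On leg $i$ it equals $t_j$ if $x=0$ and $j=i$. It is at most $2M-4M$ if $x=0$ and $j<i$, and at most $5M-6M$ if $x\ge1$. Since $-M<t_j$, we get
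\[
N^{t_j}\le|a|R_j(a)=O(N^{t_j+\epsilon}).
\]
By Lemma \ref{l:realize}, for every large $N$ there is a graph $G$ with
\begin{equation}\label{e:trop}
\Big|\frac{\log R_j(G)}{\log N}-t_j\Big|\le2\epsilon\quad\text{for all }j\in J.
\end{equation}
This identifies the closure.

If $\sum_jw_jt_j\ge0$ on $\mathcal T_J$, then $\sum_jw_j\log R_j(G)\ge0$ by the first paragraph. If instead $\sum_jw_jt_j<0$ for some $t\in\mathcal T_J$, take $\epsilon$ small and let $N\to\infty$ in \eqref{e:trop}. Then $\sum_jw_j\log R_j(G)\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:golden}]
Substitute $y_x=c_x+1$ and $\Gamma=\gamma+1$. Then $(1,-\gamma)\in\mathcal T_{\{1,k\}}$ if and only if there is a sequence with
\begin{equation}\label{e:y}
y_0=1,\qquad1\le y_x\le2y_{x-1}\ \ (x\ge1),\qquad y_x\le y_{x-1}+y_{x-k}-\Gamma\ \ (x\ge k).
\end{equation}
Any such sequence satisfies $y_x\le2^x$.

\emph{Existence and asymptotics.} Summing the last inequality of \eqref{e:y} over $k\le x<k+m$ gives $m\Gamma\le2^{k-1}+2^m-2$ for every $m\ge1$. On the other hand, \eqref{e:y} holds for $\Gamma=2^{k-1}/k$ with
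\[
y_x=2^x\quad(x\le k-1),\qquad y_x=\Gamma\max(2k-1-x,\,1)\quad(x\ge k-1).
\]
Indeed, $y_x=y_{x-1}-\Gamma$ for $k\le x\le2k-2$, while for larger $x$ we have $y_x=y_{x-1}$ and $y_{x-k}\ge\Gamma$. As $\mathcal T_{\{1,k\}}$ is closed, the maximum $\gamma_k$ exists. The choice $m=k-\lceil\log_2k\rceil$ shows that $\gamma_k\sim2^{k-1}/k$.

\emph{The inequality and its optimality.} If $R_1=1$, the graph is regular and $R_k=1$. If $R_1>1$, then $(1,\log R_k/\log R_1)\in\mathcal T_{\{1,k\}}$, so $R_k\ge R_1^{-\gamma_k}$. Optimality follows from Theorem \ref{t:cone} with $w=(\gamma,1)$ and $t=(1,-\gamma_k)$.

\emph{An algebraic upper bound.} Let $\beta=\beta_k$ and $z_x=y_x-\Gamma$. For $x\ge k-1$ put
\[
S_x=z_x+\sum_{i=1}^{k-1}\beta^{i-k}z_{x-i}.
\]
Since $\beta^{1-k}=\beta-1$, the last inequality of \eqref{e:y} reads
\begin{equation}\label{e:S}
S_{x+1}-\beta S_x=z_{x+1}-z_x-z_{x+1-k}\le0.
\end{equation}
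If $S_{k-1}<0$, then $S_x\to-\infty$, which contradicts $y_x\ge1$. Using $y_x\le2^x$ and summing two geometric series, we get
\begin{equation}\label{e:upper}
0\le S_{k-1}\le\frac{2^{k-1}-1}{2-\beta}-\frac{\Gamma}{\beta-1}.
\end{equation}
For $k=2,3$ this bounds $\gamma_k$ above by the stated values. It remains to attain them.

\emph{The case $k=2$.} Let $\gamma=(\sqrt5-1)/2$, so that $\gamma^2=1-\gamma$. The sequence $c_x=\gamma(1-(-\gamma)^x)$ starts at $0$, stays in $[0,1]$, and satisfies $c_x=c_{x-1}+c_{x-2}-\gamma$. It is therefore admissible for $(1,-\gamma)$.

\emph{The case $k=3$.} Here $\beta=1.465571\ldots$, and we take $\Gamma=3(\beta-1)/(2-\beta)=2.61347\ldots$. Let $(y_0,y_1,y_2)=(1,2,4)$ and $z_x=z_{x-1}+z_{x-3}$ for $x\ge3$. Then \eqref{e:S} and \eqref{e:upper} are equalities, so $S_x=0$ for all $x\ge2$. The identity $S_x-\beta^{-2}S_{x-1}=0$ becomes
\[
z_x=-\beta^{-2}z_{x-2}+\beta^{-3}z_{x-3},\qquad\text{where }\beta^{-2}+\beta^{-3}<1.
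\]
The numbers $z_3=5-2\Gamma$, $z_4=7-3\Gamma$ and $z_5=11-4\Gamma$ lie in $[-0.85,0.85]$. By induction, so does $z_x$ for every $x\ge3$. Thus $1.76\le y_x\le3.47$ for $x\ge3$, and all conditions in \eqref{e:y} hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:deep}]
\emph{The lower bound.} Let $(Y_x)$ be simple random walk on $G$ with $Y_0\sim\nu_0$. Put $a_0=1$ and $a_x=a_{x-1}d_{Y_x}/\lambda$. In the notation of Lemma \ref{l:seq}, this means $\alpha_x=\lambda/d_{Y_x}$. Since $(\nu_0C)(i)\,d_i/\lambda=\nu_0(i)$, induction gives
\[
\mathbb E\big[a_x\mathbf 1_{\{Y_x=i\}}\big]=\nu_0(i)\quad\text{for all }x\ge0\text{ and }i\in[n].
\]
By the Markov property and \eqref{e:ratio},
\[
\mathbb E[a_x]=1,\qquad\mathbb E[a_x\alpha_{x+k}]=R_k,\qquad\mathbb E[E_x]=R_1-1.
\]
Take expectations in Lemma \ref{l:seq}, divide by $N$, and let $N\to\infty$. This yields
\[
1\le(1+\kappa_0\delta)\Big[R_k+\frac{k^2}{4\pi^2}(R_1-1)\Big]+\kappa_0\delta,
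\]
which implies \eqref{e:deep} with $\kappa=2\kappa_0$. Since $R_k>0$, the lower bound on the limit follows.

\emph{The construction.} Fix $b>0$ and let $k$ be large. Put $\ell=\lceil\sqrt k\rceil$, $M=k-\ell$ and $h=\pi/M$. Take a root of weight $a_o=bM/2$ and a single leg in three parts:
\[
a_x=\begin{cases}
\sin^2((x+1)h),&0\le x\le M-2,\\
a_{x-1}^{5/4},&M-1\le x\le k-1,\\
k\,a_{x-1},&k\le x\le2k-1.
\end{cases}
\]
Then $a_{M-2}=\sin^2h=O(k^{-2})$ and $a_{2k-1}=k^k(\sin^2h)^{(5/4)^{\ell+1}}\le k^{-3}$. The first part has weight $M/2$, and the other two have weight $O(k^{-2})$. Hence $|a|\sim(1+b)k/2$.

The map $\tau^k$ sends the first part into the third, where $\alpha=1/k$. It sends every other vertex into the third part or to the root, where $\alpha_o=1+o(1)$. So $|a|R_k(a)=bM/2+O(1)$, and
\[
R_k(a)\to\frac b{1+b}.
\]

Next, \eqref{e:tree} implies $|a|(R_1(a)-1)=\sum_va_v(\alpha_v-1)^2$. For $1\le x\le M-2$ and $y=(x+1)h$, the term with index $x$ equals
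\[
\sin^2h\,\frac{\sin^2(2y-h)}{\sin^2y}=\sin^2h\,\Big(2\cos y\cos h-\cos(2y)\frac{\sin h}{\sin y}\Big)^2.
\]
The quotient $\sin h/\sin y$ lies in $[0,1]$, and its average over $x$ tends to $0$. These terms therefore sum to $(2+o(1))Mh^2=(2\pi^2+o(1))/k$. Vertex $0$ contributes $O(k^{-2})$. In the second part the terms are at most $a_{x-1}^2/a_x=a_{x-1}^{3/4}$, and they sum to $O(k^{-3/2})$. The third part and the root contribute $O(k^{-3})$. Consequently
\[
k^2(R_1(a)-1)\to\frac{4\pi^2}{1+b}.
\]
By Lemma \ref{l:realize}, the upper limit in the theorem is at most $b/(1+b)$ whenever $4\pi^2/(1+b)<t$. The infimum over such $b>0$ is $(1-t/(4\pi^2))_+$.
\end{proof}

\section{Some Illustrative Examples}

\subsection{Rank-one graphons}
Let $W(x,y)=f(x)f(y)$ with $f:[0,1]\to(0,1]$ continuous. Then $\phi$ is proportional to $f$, and $C_W\phi$ is constant. Hence, for every $k\ge1$,
\[
R_k(W)=\frac{\int f^2}{(\int f)^2}\ge1.
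\]

\subsection{Two-block graphons}
Let $W$ be a two-block graphon with a positive value between the blocks. On functions that are constant on the blocks, $C_W$ acts as a $2\times2$ stochastic matrix with eigenvalues $1$ and $\theta\in[-1,1)$. Therefore
\[
R_k(W)-1=(1+\theta+\dots+\theta^{k-1})(R_1(W)-1).
\]
The first factor is non-negative, and so is the second by Section 4.3 of \citet{BCH}. So two blocks never produce a reversal.

\subsection{An explicit reversal at level two}
Take five independent sets $V_0,\dots,V_4$, and join every vertex of $V_i$ to every vertex of $V_{i+1}$. The sizes of the sets and the values of an unnormalized vector $r$ are as follows.
\[
\begin{array}{c|ccccc}
&V_0&V_1&V_2&V_3&V_4\\\hline
\text{size}&1&3024&1&1176&2\\
r&252&7&336&6&84\\
Cr&7&294&6.72&168&6\\
C^2r&294&6.86&258.72&6.24&168
\end{array}
\]
All entries are exact. One checks that $Ar=84r$. Since $r$ is positive, it is the principal eigenvector, and
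\[
\langle1,C^2r\rangle=28971.6<28980=\langle1,r\rangle.
\]
Thus $R_2<1$ on this graph, although $R_1>37$.

\end{document}
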